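# Distributed eigenspace estimation when every node fails in a few directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-round eigenspace estimation when all nodes may return faulty subspaces, provided that no direction is damaged at more than an $\alpha$ fraction of them. This includes the model of Charisopoulos and Damle, in which an $\alpha$ fraction of the nodes fail completely. We give a resolvent iteration that tolerates every $\alpha<1/2$, with constants independent of the dimension and the rank. For rank-$r$ PCA in dimension $d$ with $n$ samples per node, we also find a second threshold. As $\alpha$ crosses $1/(r+1)$, the minimax cost of the failures jumps from $\sqrt{\alpha r/n}$ to $\sqrt{\alpha d/n}$. Both rates are attained in polynomial time.

## 1 Problem overview and background

In distributed eigenspace estimation, each of $m$ nodes holds a noisy copy $A_j$ of a symmetric matrix $A\in\mathbb R^{d\times d}$. It sends a basis of its principal $r$-dimensional eigenspace to a server, which must estimate the principal eigenspace of $A$. Charisopoulos and Damle [1] showed how to do this when a fraction $\alpha<1/12$ of the nodes return arbitrary orthonormal matrices. Their algorithm selects a reliable response, aligns the others with it, and filters out the outliers.

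That model treats each response as wholly right or wholly wrong. But a subspace can be right in most directions and wrong in a few, and then it can be at the maximal distance from the truth while retaining most of its information. This can happen at every node at once:

- **Soft errors:** A few columns of each computed basis are overwritten before the final orthonormalization.
- **Local anomalies:** An artifact specific to a node pushes a spurious direction into its eigenspace and a true direction out.
- **Adversarial responses:** An attacker alters one direction in each of many responses, instead of every direction in a few.

We ask what can be recovered when *every response may be faulty, but no direction is faulty too often*. Eigenspaces have no preferred basis, so we count failures with a matrix inequality: the projectors onto the damaged directions must average to at most $\alpha I$.

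Our main finding is that *this problem has two thresholds*. For spiked Gaussian PCA with a constant eigengap, Theorem 4 gives the following minimax errors.

| Failure level | Minimax error | Attained by |
|---|---|---|
| $\alpha\asymp 1/r$, below $1/(r+1)$ | $\sqrt{d/(mn)}+\sqrt{\alpha r/n}$ | filtering (Algorithm 3) |
| between $1/(r+1)$ and $1/2$ | $\sqrt{\alpha d/n}$ | resolvent iteration (Algorithm 1) |
| at least $1/2$ | constant | any estimator |

For example, take $r=2$ and very many nodes. At $\alpha=0.3$ the error is of order $1/\sqrt n$. At $\alpha=0.4$ it is of order $\sqrt{d/n}$, the error of a single intact node.

### 1.1 Related work

**Distributed eigenspace estimation.** Without failures, one can average projectors [2] or aligned bases [3]. Robust alternatives to [1] include the subspace median of Singh and Vaswani [4] and the Huber-type and depth-based estimators of Liu and Weng [5]. The guarantees in [1, 4, 5] all require most nodes to be uncorrupted.

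**Partial corruption.** Cellwise contamination [6, 7] allows every sample to be wrong in a few fixed coordinates. The closest model we know is that of Zhang et al. [8], where machines transmit finite mixtures and each mixture component is authentic at a majority of them. In our setting the adversary chooses the damaged directions from a continuum, and they need not be orthogonal across nodes. Losing and gaining directions is the operator channel of Kötter and Kschischang [9], who protect against it by coding. Robust averages of subspaces have been proposed in, for example, [10, 11]. We know of no earlier guarantees under Assumption 1 below.

**Techniques.** For scalars and without regularization, our iteration is the scheme of Okamura and Otobe [12] for the Cauchy maximum likelihood estimate, which is also the conformal barycenter of Douady and Earle [13]. The matrix map $h$ in (2) is familiar from operator-valued free probability [14]. Our contribution is its contraction under noncommuting corruptions and noise. We also use filtering [15], reflection coupling [16], and, as in [1], Lepski's method [17].

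### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\operatorname{avg}X_j:=\frac1m\sum_{j=1}^mX_j$. All projectors are orthogonal, and $P^\perp:=I-P$. For $d\times r$ matrices with orthonormal columns,
$$\operatorname{dist}(U,V):=\|(I-UU^{\mathsf T})V\|=\|UU^{\mathsf T}-VV^{\mathsf T}\|.$$
We use the same notation for their column spaces. For a complex matrix, $\operatorname{Re}Z:=(Z+Z^*)/2$ and $\operatorname{Im}Z:=(Z-Z^*)/(2\mathrm i)$. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise.

## 2 Eigenspace estimation with partial failures

Let the orthonormal columns of $V$ span the principal $r$-dimensional eigenspace $\mathcal V$ of $A$, and let $P=VV^{\mathsf T}$. Define $\mathcal V_j$ and $P_j$ from $A_j$ in the same way.

**Assumption 1 (Partial failures).** Node $j$ returns an orthonormal basis of an $r$-dimensional subspace $\widehat{\mathcal V}_j$, with projector $\widehat P_j$. Its *damage* $\Pi_j$ is the projector onto the range of $\widehat P_j-P_j$. For a known $\alpha>0$,
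$$\operatorname{avg}\Pi_j\preceq\alpha I. \tag{1}$$
The responses are otherwise arbitrary and may depend on all the local matrices.

The range of $\Pi_j$ is the orthogonal complement of $\mathcal V_j\cap\widehat{\mathcal V}_j$ in $\mathcal V_j+\widehat{\mathcal V}_j$. It is spanned by the directions lost and the directions gained.

If at most $\alpha m$ nodes fail, as in [1], then (1) holds. For a different example, let every node replace $k$ randomly chosen columns by Gaussian vectors and orthonormalize. When $d\ge2r$, the expected damage is $\frac krP_j+\frac k{d-r}P_j^\perp\preceq\frac krI$. With many nodes, (1) then holds with $\alpha$ close to $k/r$, although no response is correct.

**Assumption 2 (Gap and approximation).** We have $\delta:=\lambda_r(A)-\lambda_{r+1}(A)>0$, and $\|A_j-A\|\le\delta/8$ for all $j$.

Write $\kappa:=\|A\|/\delta$ and $\varepsilon:=\max_j\|P_j-P\|$. By Lemma 3 in Appendix A, $\varepsilon\le2\max_j\|A_j-A\|/\delta$.

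Our first estimator runs the procedure `Barycenter` of Section 2.1 at several scales and keeps the finest consistent result.

> **Algorithm 1.** Input: the responses, $\alpha<1/2$, and a tolerance $\omega\in(0,1)$.
> 1. For $k=0,\dots,\lceil\log_2(1/\omega)\rceil$, compute $M_k:=\texttt{Barycenter}(\widehat P_1,\dots,\widehat P_m;\,2^{-k},\alpha)$.
> 2. Let $\hat k$ be the largest $k$ such that $\|M_k-M_l\|\le12\cdot2^{-l}/(1-2\alpha)$ for all $l\le k$.
> 3. Return the $r$ leading eigenvectors $\bar V$ of $M_{\hat k}$.

**Theorem 1.** *Under Assumptions 1 and 2 with $\alpha<1/2$, Algorithm 1 satisfies*
$$\operatorname{dist}(\bar V,V)\le\frac{144}{1-2\alpha}\Bigg(\underbrace{\frac{\|\operatorname{avg}A_j-A\|}{\delta}}_{E_{\mathsf{oracle}}}+\underbrace{\frac{\operatorname{avg}\|A_j-A\|^2}{\delta^2}}_{E_{\mathsf{high}}}+\varepsilon\sqrt\alpha+\omega\Bigg).$$

The first two terms are the usual bound for averaging without failures. The third is the cost of the failures, and it vanishes with the local noise even if every response is far from $V$. Theorem 4 shows that this term is necessary, and Proposition 2 shows the same for the factor $1/(1-2\alpha)$.

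### 2.1 The `Barycenter` algorithm

Let $X_1,\dots,X_m$ be real symmetric matrices. For $\operatorname{Im}Z\succ0$, define
$$h(Z):=\big(\operatorname{avg}\,(Z-X_j)^{-1}\big)^{-1}-Z. \tag{2}$$
Each resolvent has negative definite imaginary part, so their average is invertible.

> **Algorithm 2.** $\texttt{Barycenter}(X_1,\dots,X_m;\,s,\alpha)$, for $0<s\le1$.
> 1. Set $\tau:=3s/\alpha$ and $Z:=\mathrm i(1+\tau)I$.
> 2. Repeat $T:=\lceil\log(1/s)/(1-2\alpha)\rceil$ times: $\;Z\leftarrow-h(Z)^*+\mathrm i\tau I$.
> 3. Return $\operatorname{Re}Z$.

The iterates are complex symmetric, so the output is real symmetric. For projectors of rank $r$, one step costs $O(md^2r+d^3)$ operations by the Woodbury formula. Algorithm 1 takes $O(\log^2(2/\omega)/(1-2\alpha))$ steps in total.

**Theorem 2.** *Let $0<\alpha<1/2$, and let $M$ be real symmetric with $\|M\|\le1$. Let $Q_1,\dots,Q_m$ be any projectors with $\operatorname{avg}Q_j\succeq(1-\alpha)I$, and put*
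$$\nu:=\|\operatorname{avg}\,(X_j-M)Q_j\|,\qquad \sigma^2:=\|\operatorname{avg}\,Q_j(X_j-M)^2Q_j\|.$$
*If $\nu+\sqrt\alpha\,\sigma\le s$, then the output of Algorithm 2 is within $6s/(1-2\alpha)$ of $M$ in spectral norm.*

The algorithm does not know the $Q_j$, and the $X_j$ may be arbitrarily large. The proof follows the iterates through a family of matrix discs. Set
$$\gamma:=\frac\alpha{1-\alpha},\qquad \nu':=\frac\nu{1-\alpha},\qquad\sigma':=\frac\sigma{1-\alpha},\qquad t:=\tau-2\nu'.$$
Since $2\nu'\le4s\le2s/\alpha$, we have $s/\alpha\le t\le3s/\alpha$. For $\rho\ge0$, let
$$\mathcal D(\rho):=\{Z:\|Z-M-\mathrm i(\rho+t)I\|\le\rho\}.$$
Every $Z\in\mathcal D(\rho)$ satisfies $\operatorname{Im}Z\succeq tI$ and $\|\operatorname{Re}Z-M\|\le\rho$.

**Lemma 1 (Contraction).** *One step of Algorithm 2 maps $\mathcal D(\rho)$ into $\mathcal D\big(\gamma(\rho+t)+\sigma'^2/t+2\nu'\big)$.*

*Proof.* The step commutes with translating $Z$ and all the $X_j$ by $M$, so assume $M=0$. Let $Z\in\mathcal D(\rho)$ and $a:=\rho+t$. Squaring $\|(Z-\mathrm iaI)\xi\|\le\rho\|\xi\|$ and using $a^2-\rho^2\ge at$ gives
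$$\|Z\xi\|^2/a+t\|\xi\|^2\le2\operatorname{Im}(\xi^*Z\xi)\qquad\text{for all }\xi\in\mathbb C^d. \tag{3}$$

Fix a unit vector $x\in\mathbb C^d$. Put $g:=h(Z)x$, $y:=Zx+g$, and $x_j:=(Z-X_j)^{-1}y$. By (2), $\operatorname{avg}x_j=x$. The deviations $\xi_j:=x_j-x$ therefore average to zero, and
$$Z\xi_j=g+X_j(x+\xi_j). \tag{4}$$
Since $X_j$ is Hermitian,
$$\operatorname{Im}(x^*y)=\operatorname{avg}\operatorname{Im}(x_j^*y)=\operatorname{avg}\operatorname{Im}(x_j^*Zx_j)=\operatorname{Im}(x^*Zx)+\operatorname{avg}\operatorname{Im}(\xi_j^*Z\xi_j).$$
Write $\zeta^2:=\operatorname{avg}\|Z\xi_j\|^2$ and $\chi^2:=\operatorname{avg}\|\xi_j\|^2$. The last identity and (3) give
$$\zeta^2/a+t\chi^2\le2\operatorname{Im}(x^*g). \tag{5}$$

Next write $g=\|g\|e$ with $\|e\|=1$, and let $q:=\operatorname{avg}e^*Q_je\in[1-\alpha,1]$. Because the $Q_j$ are projectors, $\operatorname{avg}\|Q_je-qe\|^2=q(1-q)$. Multiply (4) by $(Q_je)^*$, average, and use $\operatorname{avg}Z\xi_j=0$:
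$$
\begin{aligned}
q\|g\|&=\operatorname{avg}\,(Q_je-qe)^*Z\xi_j-\operatorname{avg}\,(X_jQ_je)^*x-\operatorname{avg}\,(X_jQ_je)^*\xi_j\\
&\le\sqrt{q(1-q)}\,\zeta+\nu+\sigma\chi .
\end{aligned}
$$
Let $b:=\gamma a+\sigma'^2/t$. Dividing by $q$, and then using Cauchy–Schwarz and (5), we get
$$\|g\|\le\nu'+\sqrt\gamma\,\zeta+\sigma'\chi\le\nu'+\sqrt{2b\operatorname{Im}(x^*g)}.$$
Hence $2b\operatorname{Im}(x^*g)\ge(\|g\|-\nu')_+^2\ge\|g\|^2-2\nu'\|g\|$. With $\ell:=\|g-\mathrm ibx\|$, this yields
$$\ell^2-b^2=\|g\|^2-2b\operatorname{Im}(x^*g)\le2\nu'\|g\|\le2\nu'(\ell+b).$$
So $\ell\le b+2\nu'$. Since $x$ was arbitrary, $\|h(Z)-\mathrm ibI\|\le b+2\nu'$.

The next iterate is $-(h(Z)-\mathrm ibI)^*+\mathrm i(b+\tau)I$, and $b+\tau=(b+2\nu')+t$. It therefore lies in $\mathcal D(b+2\nu')$. ∎

*Proof of Theorem 2.* The radius map in Lemma 1 has slope $\gamma<1$ and fixed point
$$\rho_\star=\frac{\alpha t+\sigma^2/((1-\alpha)t)+2\nu}{1-2\alpha}\le\frac{3s+2\sqrt\alpha\,\sigma+2\nu}{1-2\alpha}\le\frac{5s}{1-2\alpha}.$$
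The initial point lies in $\mathcal D(1+2\nu')$, and $2\nu'\le\rho_\star$. The final radius is thus at most $\rho_\star+\gamma^T$. Finally, $\gamma\le2\alpha\le e^{-(1-2\alpha)}$ gives $\gamma^T\le s$. ∎

### 2.2 The `PluralityFilter` algorithm

Theorem 1 pays for the full local error $\varepsilon$. Below $1/(r+1)$ it suffices to pay for the error in one direction at a time. With suprema over unit vectors $u\perp\mathcal V$ and $v\in\mathcal V$, define
$$\nu_\perp:=\sup_{u,v}\operatorname{avg}u^{\mathsf T}P_jv,\qquad\sigma_\perp^2:=\sup_u\operatorname{avg}\|P_ju\|^2,\qquad\sigma_*^2:=\sup_{u,v}\operatorname{avg}\,(u^{\mathsf T}P_jv)^2.$$
All three of $\nu_\perp,\sigma_\perp,\sigma_*$ are at most $\varepsilon$, and $\nu_\perp\le E_{\mathsf{oracle}}+2E_{\mathsf{high}}$ by Lemma 3. Up to centering, $\sigma_\perp^2$ is the norm of a diagonal block of the covariance matrix used in [1].

The threshold comes from a count. Each damaged node loses at least one of its $r$ directions, so roughly a fraction $1-\alpha r$ or more of the nodes are intact. A subspace that is wrong in some direction can have the support of roughly a fraction $\alpha$ at most. When $1-\alpha r>\alpha$, the intact nodes form a plurality, even if they are a small minority.

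Let $\eta:=1-(r+1)\alpha>0$. For a unit vector $u$, let $\phi(u)$ be the $\lceil(\alpha+\eta/2)m\rceil$-th smallest of the numbers $\|\widehat P_ju\|$. Call $w\in[0,1]^m$ *admissible* if $\operatorname{avg}w_j\ge1-(1+\eta/2)\alpha r$. Write $M_w:=\operatorname{avg}w_j\widehat P_j$.

> **Algorithm 3.** `PluralityFilter`. Start from $w=(1,\dots,1)$. While $w$ is admissible:
> 1. Record $w$. If $\lambda_{r+1}(M_w)=0$, leave the loop.
> 2. Let $\mathcal W$ be the span of $r+1$ leading eigenvectors of $M_w$. For each $j$, choose a unit vector $u_j\in\mathcal W\cap\widehat{\mathcal V}_j^\perp$.
> 3. Let $u$ be the $u_j$ with the smallest value of $\phi$.
> 4. Set $w_j\leftarrow w_j\big(1-\|\widehat P_ju\|^2/\max_{k:w_k>0}\|\widehat P_ku\|^2\big)$ for all $j$.
>
> Return the $r$ leading eigenvectors $\bar V$ of $M_w$, for the recorded $w$ that minimizes $\lambda_{r+1}(M_w)$.

Each update sets a new weight to zero, so there are at most $m$ updates.

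**Theorem 3.** *Let Assumptions 1 and 2 hold with $\eta=1-(r+1)\alpha>0$. If $\varepsilon\le c\eta^3$ for a small absolute constant $c$, then Algorithm 3 satisfies*
$$\operatorname{dist}(\bar V,V)\lesssim\eta^{-3}\big(\nu_\perp+\sqrt\alpha\,\sigma_\perp+\sqrt{\alpha r}\,\sigma_*\big).$$

The proof is in Appendix B.1.

### 2.3 Two limitations

The first limitation explains why Algorithm 1 does not work by reweighting nodes. It covers any rule that selects one response, and also the Frobenius geometric median and Huber center of the projectors, which lie in their convex hull.

**Proposition 1.** *For every $\alpha\in(0,1/2)$ there is an instance with $A_j=A$ for all $j$ in which every $r$-dimensional invariant subspace of every convex combination of the $\widehat P_j$ is at distance at least $\alpha/8$ from $\mathcal V$.*

*Proof.* Take $a=\alpha/2$, $m\ge2/\alpha$, $r=m+1$, $d=2r$ and $A=P$. Let $v,e_1,\dots,e_m$ and $u,f_1,\dots,f_m$ be orthonormal bases of $\mathcal V$ and $\mathcal V^\perp$. Put
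$$x_j=\sqrt a\,v+\sqrt{1-a}\,e_j,\qquad y_j=\sqrt a\,u+\sqrt{1-a}\,f_j.$$
Node $j$ replaces the direction $x_j$ by $(x_j+y_j)/\sqrt2$. Then $\Pi_j=x_jx_j^{\mathsf T}+y_jy_j^{\mathsf T}$, and $\|\operatorname{avg}\Pi_j\|=a+(1-a)/m\le\alpha$.

We have $u^{\mathsf T}\widehat P_jv=a/2$ for every $j$. If $R$ projects onto an invariant subspace of a convex combination $M$, then
$$a/2\le\|P^\perp MP\|=\|P^\perp MP-R^\perp MR\|\le2\|P-R\|.\qquad∎$$

On this instance, the error of Algorithm 1 tends to zero with $\omega$.

The second limitation applies to all estimators. With whole-node failures, the reference estimator of [1, Proposition 1] has error at most $3\varepsilon$ for every $\alpha<1/2$. No such uniform constant exists for partial failures.

**Proposition 2.** *Let $\alpha\in(0,1/2)$ and $0<L<1/(1-2\alpha)$. For suitable $m,r,d$ and all small $\varepsilon_1>0$, there are two instances satisfying Assumptions 1 and 2 that have $\varepsilon\le\varepsilon_1$, identical responses, and targets at distance at least $2L\varepsilon_1$.*

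The construction, in Appendix B.2, uses an edge-colored tree.

### 2.4 Proof of the main theorem

Apply Theorem 2 with $X_j=\widehat P_j$, $M=P$ and $Q_j=I-\Pi_j$. Then $(X_j-M)Q_j=(P_j-P)Q_j$, so $\sigma\le\varepsilon$. By Cauchy–Schwarz and (1), $\|\operatorname{avg}(P_j-P)\Pi_j\|\le\varepsilon\sqrt\alpha$. Together with Lemma 3, this gives
$$s_\star:=\max\{\omega,\ \nu+\sqrt\alpha\,\sigma\}\le\omega+E_{\mathsf{oracle}}+2E_{\mathsf{high}}+2\varepsilon\sqrt\alpha.$$

If $s_\star>1$, the claim is trivial. Otherwise, let $k$ be the largest index in the grid with $2^{-k}\ge s_\star$, so that $2^{-k}\le2s_\star$. Theorem 2 gives $\|M_l-P\|\le6\cdot2^{-l}/(1-2\alpha)$ for all $l\le k$. Thus $k$ passes the test in Step 2, and $\hat k\ge k$. It follows that
$$\|M_{\hat k}-P\|\le\|M_{\hat k}-M_k\|+\|M_k-P\|\le\frac{36s_\star}{1-2\alpha}.$$
By Weyl's inequality, $\|\bar V\bar V^{\mathsf T}-M_{\hat k}\|\le\|M_{\hat k}-P\|$. Hence $\operatorname{dist}(\bar V,V)\le72s_\star/(1-2\alpha)$, which proves Theorem 1. ∎

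## 3 Distributed PCA with partial failures

**Assumption 3 (Subgaussian data).** Each $A_j$ is the sample covariance of its own $n$ independent copies of a centered vector $X$ with covariance $A$. Moreover, $\|u^{\mathsf T}X\|_{\psi_2}\lesssim(u^{\mathsf T}Au)^{1/2}$ for all $u$.

Let $r_\star:=\operatorname{tr}(A)/\|A\|$. We use the standard fact [18, Theorem 9.2.4 and Exercise 9.2.5] that a sample covariance $\widehat A$ of $N\ge r_\star+x$ such vectors satisfies
$$\|\widehat A-A\|\lesssim\|A\|\sqrt{(r_\star+x)/N}\quad\text{with probability at least }1-2e^{-x}. \tag{6}$$
Applying (6) to each node and to the pooled sample, Theorem 1 gives the following.

**Corollary 1.** *Let Assumptions 1 and 3 hold with $\alpha<1/2$ and $\delta>0$. Put $\bar r:=r_\star+\log(m/p)$, and suppose $n\ge C\kappa^2\bar r$ for a large constant $C$. With probability at least $1-p$, Algorithm 1 with $\omega=1/\sqrt{mn}$ satisfies*
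$$\operatorname{dist}(\bar V,V)\lesssim\frac1{1-2\alpha}\left(\kappa\sqrt{\frac{r_\star+\log(1/p)}{mn}}+\kappa\sqrt{\frac{\alpha\bar r}n}+\frac{\kappa^2\bar r}n\right).$$

The bound of [1, Theorem 4], for whole-node failures with $\alpha<1/12$, already contains a term at least as large as the middle one.

For exact rates, consider the spiked model
$$X\sim\mathcal N(0,I+\theta P),\qquad 0<\theta\le1,\qquad\kappa=(1+\theta)/\theta.$$
Let $\mathfrak R(\alpha)$ be the infimum of those $\varrho$ for which some estimator, seeing only the responses, has error at most $\varrho$ with probability at least $3/4$. This must hold for every $P$ and every possibly randomized adversary obeying (1).

**Theorem 4.** *For each $\eta_0\in(0,1/4)$ there is a constant $C$ with the following property. Suppose $d\ge Cr$, $n\ge C\kappa^2dr$ and $Cr\log d\le m\le e^d$. Then, with implied constants depending only on $\eta_0$:*

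*(a) If $\eta_0\le(r+1)\alpha\le1-\eta_0$, then*
$$\mathfrak R(\alpha)\asymp\kappa\sqrt{\frac d{mn}}+\kappa\sqrt{\frac{\alpha r}n}.$$

*(b) If $(r+1)\alpha\ge1+\eta_0$ and $\alpha\le\frac12-\eta_0$, then*
$$\mathfrak R(\alpha)\asymp\kappa\sqrt{\frac{\alpha d}n}.$$

*(c) If $\alpha\ge\frac12$ and $m$ is even, then $\mathfrak R(\alpha)\ge\frac12$.*

*Algorithm 3 attains the rate in (a), and Algorithm 1 attains the rate in (b).*

For $m\ge d$, crossing $1/(r+1)$ multiplies the error by a factor of order $\sqrt{d/r}$. For $r=1$ the two thresholds coincide, as they should, since a line cannot be partly wrong.

The attack behind (b) changes at most one direction per node. Two candidate truths are mirror images of each other, and so are their local eigenspaces. At each node, these two eigenspaces are hyperplanes in a common space of dimension $r+1$. The node returns one of $r+1$ hyperplanes of that space at random, which spreads the lost directions evenly. The gained direction is essentially the node's own sampling error, which is spread over $d-r$ dimensions. Appendix B.3 gives the proof.

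## 4 Discussion

Eigenspace estimation does not require any correct response. It is enough that each direction survives at a majority of the nodes, in the sense of (1). Removing the dimension from the cost of the failures requires more: the intact nodes must form a plurality, which (1) guarantees only below $1/(r+1)$.

Theorem 2 applies to arbitrary symmetric matrices. It can therefore aggregate other matrix-valued messages when each carries a low-rank error of arbitrary size, provided the ranges of the errors satisfy (1). It also covers rounding errors: perturbing each input by at most $\varepsilon'$ raises $\nu$ and $\sigma$ by at most $\varepsilon'$.

Theorem 4 leaves open the behavior inside the transition window around $1/(r+1)$. It also leaves open the exact rate for $\alpha r\to0$, where the upper bound in (a) still holds but need not be sharp. Our lower bounds concern servers that see one eigenspace per node. Whether slightly richer messages remove the first threshold is a separate question.

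## References

[1] V. Charisopoulos and A. Damle. Communication-efficient distributed eigenspace estimation with arbitrary node failures. arXiv:2206.00127, 2022.

[2] J. Fan, D. Wang, K. Wang and Z. Zhu. Distributed estimation of principal eigenspaces. *Ann. Statist.*, 2019.

[3] V. Charisopoulos, A. R. Benson and A. Damle. Communication-efficient distributed eigenspace estimation. *SIAM J. Math. Data Sci.*, 2021.

[4] A. P. Singh and N. Vaswani. Byzantine-resilient federated PCA and low rank column-wise sensing. arXiv:2309.14512, 2023.

[5] D. Liu and H. Weng. Robust multi-task learning for principal component analysis. arXiv:2609.20733, 2026.

[6] F. Alqallaf, S. Van Aelst, V. J. Yohai and R. H. Zamar. Propagation of outliers in multivariate data. *Ann. Statist.*, 2009.

[7] Z. Liu, J. Park, T. Rekatsinas and C. Tzamos. On robust mean estimation under coordinate-level corruption. *ICML*, 2021.

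[8] Y. Zhang, J. Chen, X. Wang, Y. S. Tan and Q. Zhang. Byzantine-tolerant distributed learning of finite mixture models under partial corruptions. arXiv:2609.11309, 2026.

[9] R. Kötter and F. R. Kschischang. Coding for errors and erasures in random network coding. *IEEE Trans. Inform. Theory*, 2008.

[10] C. Auderset, C. Mazza and E. Ruh. Grassmannian estimation. Preprint, 2008.

[11] N. Mankovich, E. King, C. Peterson and M. Kirby. The flag median and FlagIRLS. arXiv:2203.04437, 2022.

[12] K. Okamura and Y. Otobe. Characterizations of the maximum likelihood estimator of the Cauchy distribution. arXiv:2104.06130, 2021.

[13] A. Douady and C. J. Earle. Conformally natural extension of homeomorphisms of the circle. *Acta Math.*, 1986.

[14] S. Belinschi, T. Mai and R. Speicher. Analytic subordination theory of operator-valued free additive convolution and the solution of a general random matrix problem. *J. Reine Angew. Math.*, 2017.

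[15] I. Diakonikolas and D. M. Kane. Recent advances in algorithmic high-dimensional robust statistics. arXiv:1911.05911, 2019.

[16] T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. *Ann. Probab.*, 1986.

[17] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## A Auxiliary results

Let $K_j$ be the projector onto $\mathcal V_j\cap\widehat{\mathcal V}_j$. Put $D_j:=P_j-K_j$ and $J_j:=\widehat P_j-K_j$, which are also projectors. Call node $j$ *intact* if $\widehat P_j=P_j$, and let $f$ be the fraction of nodes that are not intact.

**Lemma 2.** *Under Assumption 1, we have $D_j,J_j\preceq\Pi_j$ and $f(1-\varepsilon^2)\le\alpha r$. Moreover, for all $w\in[0,1]^m$ and $v\in\mathcal V$,*
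$$\operatorname{avg}w_j\|K_jv\|^2\ge(\operatorname{avg}w_j-\varepsilon^2-\alpha)\|v\|^2. \tag{7}$$

*Proof.* If $\widehat P_jx=P_jx=:y$, then $y$ lies in both subspaces and $x-y$ is orthogonal to both. Thus
$$\ker(\widehat P_j-P_j)=(\mathcal V_j\cap\widehat{\mathcal V}_j)\oplus(\mathcal V_j+\widehat{\mathcal V}_j)^\perp.$$
The ranges of $D_j$ and $J_j$ are orthogonal to this kernel, which proves the first claim.

If node $j$ is not intact, the range of $D_j$ contains a unit vector $z\in\mathcal V_j$. Then $\operatorname{tr}(P\Pi_j)\ge\|Pz\|^2\ge1-\varepsilon^2$. Averaging and using (1) proves the second claim.

For (7), average the inequality $w_j\|K_jv\|^2\ge w_j(1-\varepsilon^2)\|v\|^2-\|\Pi_jv\|^2$. ∎

The next lemma is a standard perturbation expansion.

**Lemma 3.** *Under Assumption 2, there is a linear map $\mathcal L$ with $\|\mathcal L(E)\|\le\|E\|/\delta$ such that, for $E_j:=A_j-A$,*
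$$\|P_j-P-\mathcal L(E_j)\|\le2\|E_j\|^2/\delta^2.$$
*In particular, $\|P_j-P\|\le2\|E_j\|/\delta$ and $\|\operatorname{avg}P_j-P\|\le E_{\mathsf{oracle}}+2E_{\mathsf{high}}$. If $A=I+\theta P$, then $\mathcal L(E)=(P^\perp EP+PEP^\perp)/\theta$.*

*Proof.* Let $c$ be the midpoint of the gap. Put $R(x):=(A-cI+\mathrm ixI)^{-1}$, and define $R_j(x)$ likewise from $A_j$. As a principal value, $P=\frac12I+\frac1{2\pi}\int R(x)\,dx$. By Weyl's inequality, the same formula relates $P_j$ and $R_j$. We have
$$R_j=R-RE_jR+RE_jRE_jR_j,\qquad\|R\|\le(\delta^2/4+x^2)^{-1/2},\qquad\|R_j\|\le\tfrac43\|R\|.$$
Take $\mathcal L(E):=-\frac1{2\pi}\int RER\,dx$. The bounds follow from $\int\|R\|^2\le2\pi/\delta$ and $\int\|R\|^3\le8/\delta^2$. The last formula follows by integrating each block. ∎

## B Omitted proofs

### B.1 Proof of Theorem 3

We may assume $\varepsilon^2\le\eta/8$. By Lemma 2, $f\le\alpha r+\varepsilon^2$, so at least a fraction $\alpha+3\eta/4$ of the nodes are intact. Every admissible $w$ has $\operatorname{avg}w_j\ge\alpha+\eta/2$. For any weights with this last property, (7) gives
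$$\operatorname{avg}w_j\|K_jv\|^2\ge\tfrac{3\eta}8\|v\|^2\qquad(v\in\mathcal V). \tag{8}$$

**Step 1: a small eigenvalue certifies accuracy.** Let $w$ be admissible, with $\lambda:=\lambda_{r+1}(M_w)\le\eta/8$. Let $\mathcal U$ be the span of the $r$ leading eigenvectors of $M_w$. We claim that
$$\operatorname{dist}(\mathcal U,\mathcal V)\le\frac4\eta\Big(\sqrt{\alpha\lambda}+\sqrt\alpha\,\sigma_\perp+\nu_\perp+\sqrt{2\alpha r}\,\sigma_*\Big). \tag{9}$$

Choose a unit vector $u\perp\mathcal U$ such that $v:=Pu$ has norm $\operatorname{dist}(\mathcal U,\mathcal V)$, and put $u':=P^\perp u$. Expanding $v^{\mathsf T}K_ju$ through $K_j=\widehat P_j-J_j=P_j-D_j$ gives
$$\operatorname{avg}w_j\|K_jv\|^2=v^{\mathsf T}M_wu-\operatorname{avg}w_jv^{\mathsf T}J_ju+\operatorname{avg}w_jv^{\mathsf T}D_ju'-\operatorname{avg}w_jv^{\mathsf T}P_ju'.$$
We bound the four terms in absolute value.

- The vector $M_wu$ lies in $\mathcal U^\perp$ and has norm at most $\lambda$. The component of $v$ in $\mathcal U^\perp$ has norm at most $\|v\|^2$. So the first term is at most $\lambda\|v\|^2$.
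- Since $J_j\preceq\Pi_j$ and $J_j\preceq\widehat P_j$, Cauchy–Schwarz bounds the second by $\sqrt{\alpha\lambda}\,\|v\|$.
- Since $D_j\preceq\Pi_j$ and $D_j\preceq P_j$, the third is at most $\sqrt\alpha\,\sigma_\perp\|v\|$.
- Write $w_j=1-(1-w_j)$ and note that $\operatorname{avg}(1-w_j)^2\le2\alpha r$. The fourth is then at most $(\nu_\perp+\sqrt{2\alpha r}\,\sigma_*)\|v\|$.

Comparison with (8) proves (9).

**Step 2: the quantile $\phi$ measures overlap with $\mathcal V$.** For every unit vector $u$,
$$\phi(u)\le\frac2{\sqrt\eta}(\|Pu\|+\sigma_\perp),\qquad\|Pu\|\le\frac2{\sqrt\eta}(\phi(u)+\sigma_\perp). \tag{10}$$
For the first inequality, note that $\operatorname{avg}\|P_ju\|^2\le(\|Pu\|+\sigma_\perp)^2$. By Markov's inequality, at most $\eta m/4$ of the numbers $\|P_ju\|$ exceed the stated bound. This leaves at least $(\alpha+\eta/2)m$ intact nodes that satisfy it.

For the second, apply (8) with $v=Pu$ to the indicator of $\{j:\|\widehat P_ju\|\le\phi(u)\}$. Then use $\|K_jPu\|\le\|\widehat P_ju\|+\|P_jP^\perp u\|$.

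**Step 3: an update is safe unless $\lambda$ is small.** Call an update *safe* if at most a fraction $\eta/8$ of the weight it removes belongs to intact nodes. Let $\mu:=\min_j\|Pu_j\|$. By (10), the selected $u$ satisfies $\|Pu\|\le6(\mu+\sigma_\perp)/\eta$.

The weight removed from node $j$ is proportional to $w_j\|\widehat P_ju\|^2$. The average of these numbers is $u^{\mathsf T}M_wu\ge\lambda$, and the intact nodes contribute at most $49(\mu+\sigma_\perp)^2/\eta^2$ to it. An unsafe update therefore has
$$\lambda\le392\,\eta^{-3}(\mu+\sigma_\perp)^2. \tag{11}$$

Suppose (11) holds. Any intact node shows that $\mu\le\varepsilon$, so $\lambda\lesssim\varepsilon^2/\eta^3$. For small $c$, (9) then applies and gives $\operatorname{dist}(\mathcal U,\mathcal V)\le1/4$.

We use this to improve the bound on $\mu$. Choose a unit vector $u_\star\in\mathcal W\cap\mathcal V^\perp$. Some intact node $k$ has $\|P_ku_\star\|\le2\sigma_\perp/\sqrt\eta$. The component of $u_\star$ in $\mathcal U^\perp$ has norm at least $1/2$, so $u_k=y+bu_\star$ with $y\in\mathcal U$ and $|b|\le2$. Since $P_ku_k=0$ and $\|P_ky\|\ge(3/4-\varepsilon)\|y\|\ge\|y\|/2$,
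$$\mu\le\|Pu_k\|\le\|y\|\le4\|P_ku_\star\|\le8\sigma_\perp/\sqrt\eta.$$
Substituting into (11) shows that an unsafe update has $\lambda\lesssim\sigma_\perp^2/\eta^4$.

**Step 4: conclusion.** While all updates have been safe, the removed weight $\ell:=1-\operatorname{avg}w_j$ satisfies $\ell\le f+\eta\ell/8$. Hence
$$\ell\le\frac{\alpha r}{(1-\varepsilon^2)(1-\eta/8)}\le(1+\eta/2)\alpha r,$$
and $w$ remains admissible. There are at most $m$ updates, so the algorithm records some $w$ at which $\lambda=0$ or the update is unsafe. The returned $w$ therefore has $\lambda\lesssim\sigma_\perp^2/\eta^4$. For small $c$ this implies $\lambda\le\eta/8$, and (9) proves the theorem. ∎

### B.2 Proof of Proposition 2

Choose $a\in(0,\alpha)$ with $1/(1-2a)>L$, and then $m$ with $(\sqrt a+m^{-1/2})^2<\alpha$. For a depth $N$, define
$$c_N=0,\qquad(1-a)c_{k-1}=ac_k+2,\qquad s_k=1+ac_k.$$
As $N\to\infty$, $s_0\to1/(1-2a)$. Fix $N\ge1$ with $s_0>L$.

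Take the rooted tree whose leaves all have depth $N$ and whose other vertices all have degree $m$. Color its edges properly with $m$ colors. Let $r$ be the number of vertices, and write $|x|$ for the depth of a vertex $x$. For an edge from a parent $x$ to a child $y$, let $p^\pm_{xy}:=\sqrt a\,e_x\pm\sqrt{1-a}\,e_y\in\mathbb R^r$. Set
$$B_j^\pm:=\sum_{xy\text{ of color }j}c_{|x|}\,p^\pm_{xy}(p^\pm_{xy})^{\mathsf T},\qquad Y_j:=\frac{B_j^++B_j^-}2,\qquad X_j:=\frac{B_j^+-B_j^-}2,$$
and let $\Delta:=\operatorname{diag}(s_{|x|})$.

The matrix $Y_j$ is diagonal. Its entry at $x$ is $s_{|x|}+1$ if the edge to the parent of $x$ has color $j$, and $s_{|x|}-1$ otherwise. Thus $\|Y_j-\Delta\|=1$, while $\|\Delta\|\ge s_0$.

Also, $X_j-Y_j=-B_j^-$ and $X_j+Y_j=B_j^+$. Each color class is a matching, so the projector $\Pi_j^\pm$ onto the range of $B_j^\pm$ is the sum of the corresponding $p^\pm_{xy}(p^\pm_{xy})^{\mathsf T}$. Each vertex is the parent in at most $m$ edges and the child in at most one. Minkowski's inequality gives
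$$z^{\mathsf T}(\operatorname{avg}\Pi_j^\pm)z=\frac1m\sum_{xy}\big(\sqrt a\,z_x\pm\sqrt{1-a}\,z_y\big)^2\le(\sqrt a+m^{-1/2})^2\|z\|^2.$$

To pass to subspaces, let $d=2r$ and $\Gamma(X):=\{(z,tXz):z\in\mathbb R^r\}$ for symmetric $X$. As $t\to0$,
$$\operatorname{dist}(\Gamma(X),\Gamma(Y))=t\|X-Y\|+O(t^2).$$
The spaces $\Gamma(X)\cap\Gamma(Y)$ and $\Gamma(X)^\perp\cap\Gamma(Y)^\perp$ consist respectively of the vectors $(z,tXz)$ and $(-tXz,z)$ with $z\in\ker(X-Y)$. So the damage between $\Gamma(X)$ and $\Gamma(Y)$ converges to $\Pi\oplus\Pi$, where $\Pi$ projects onto the range of $X-Y$.

The two instances have targets $\Gamma(\pm\Delta)$, local eigenspaces $\Gamma(\pm Y_j)$, and common responses $\Gamma(X_j)$. Take $A$ and $A_j$ to be the corresponding projectors. For small $t$, both instances satisfy Assumptions 1 and 2 with $\varepsilon=t+O(t^2)$. Their targets are at distance at least $2s_0t-O(t^2)$. Since $s_0>L$, the claim follows. ∎

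### B.3 Proof of Theorem 4

Put $\varepsilon_0:=\kappa\sqrt{d/n}$. In (a) and (b) we have $\alpha\ge\eta_0/(r+1)$. Taking $C$ large therefore makes $1/d$, $\varepsilon_0^2$ and $(\log d)/m$ arbitrarily small multiples of $\alpha$.

By (6), for an absolute constant $C_1$, each event
$$\mathcal G_j:=\{\|A_j-A\|\le C_1\theta\varepsilon_0\}$$
has probability at least $1-2e^{-2d}$. All of them hold with probability at least $1-2e^{-d}$. In that case Assumption 2 holds and $\varepsilon\lesssim\varepsilon_0$.

**Upper bound in (b).** With high probability, $E_{\mathsf{oracle}}\lesssim\varepsilon_0/\sqrt m$ by (6), and $E_{\mathsf{high}}\lesssim\varepsilon_0^2$. Both are $O(\varepsilon_0\sqrt\alpha)$. Theorem 1 with $\omega=1/\sqrt{mn}$ gives the claim.

**Upper bound in (a).** Condition on all the $\mathcal G_j$. The nodes remain independent, and their laws are invariant under orthogonal maps that fix $\mathcal V$ pointwise. We may thus replace $P_j$ by $O_j^{\mathsf T}P_jO_j$, with independent Haar-distributed maps $O_j$ of this kind, and condition on the $P_j$.

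Fix unit vectors $u\perp\mathcal V$ and $v\in\mathcal V$. The vectors $\xi_j:=O_ju$ are independent and uniform on the unit sphere of $\mathcal V^\perp$. Since $\|P_jP^\perp\|\le\varepsilon$, each of
$$(P_j\xi_j)_j,\qquad(v^{\mathsf T}P_j\xi_j)_j,\qquad m^{-1/2}\textstyle\sum_jv^{\mathsf T}P_j\xi_j$$
is centered and subgaussian with variance proxy $\varepsilon^2/(d-r)$. They lie in spaces of dimension $N=mr$, $m$ and $1$. By a net argument, each has squared norm $O(\varepsilon^2(N+x)/d)$ with probability at least $1-e^{-x}$.

Take $x$ to be a large multiple of $d$, and take a union bound over $1/4$-nets for $u$ and $v$. With high probability,
$$\sigma_\perp^2\lesssim\varepsilon_0^2\Big(\frac rd+\frac1m\Big),\qquad\sigma_*^2\lesssim\varepsilon_0^2\Big(\frac1d+\frac1m\Big),\qquad\nu_\perp\lesssim\frac{\varepsilon_0}{\sqrt m}.$$
Since $\alpha r\le1$, Theorem 3 gives an error of order $\varepsilon_0(m^{-1/2}+\sqrt{\alpha r/d})$, as required.

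**Lower bound without failures.** If $\mathcal V'$ is obtained by tilting one direction of $\mathcal V$ through an angle $\psi$, the Kullback–Leibler divergence for one sample is
$$\frac{\theta^2\sin^2\psi}{2(1+\theta)}\le\frac{\psi^2}{\kappa^2}. \tag{12}$$
Tilt a fixed $v\in\mathcal V$ toward each of $e^{\Omega(d)}$ unit vectors of $\mathcal V^\perp$ that are $1/2$-separated. The resulting subspaces are $\Omega(\psi)$-separated. Fano's inequality, with $\psi$ a small multiple of $\varepsilon_0/\sqrt m$, gives $\mathfrak R(\alpha)\gtrsim\kappa\sqrt{d/(mn)}$.

**Coupling two models.** Fix unit vectors $v\in\mathcal V$ and $u\perp\mathcal V$, and a small angle $\psi$. Let
$$a:=v\cos\psi+u\sin\psi,\qquad H:=I-2aa^{\mathsf T},\qquad\mathcal V':=H\mathcal V.$$
Then $\operatorname{dist}(\mathcal V,\mathcal V')=\sin2\psi$. If $F$ is the density of one node's data matrix under $\mathcal V$, its density under $\mathcal V'$ is $F':=F\circ H$.

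Independently at each node, draw data $\mathbf X\sim F$. Set $\mathbf X':=\mathbf X$ with probability $\min\{1,F'(\mathbf X)/F(\mathbf X)\}$, and otherwise *reflect*, setting $\mathbf X':=H\mathbf X$. The density of $\mathbf X'$ is
$$\min(F,F')+(F-F')_+\circ H=F'.$$
The probability $\pi$ of reflection is the total variation distance between $F$ and $F'$. By Pinsker's inequality and (12), $\pi\le\min\{1,2\psi\sqrt n/\kappa\}$.

**The responses.** A node that does not reflect returns its eigenspace, which is the same in both models. At a node that reflects, the two eigenspaces are $\mathcal V_j$ and $H\mathcal V_j$. Almost surely $a\notin\mathcal V_j\cup\mathcal V_j^\perp$, so we can define
$$a_j:=P_ja/\|P_ja\|,\qquad z_j:=P_j^\perp a/\|P_j^\perp a\|.$$
Complete $a_j$ to an orthonormal basis $a_j,c_{j,1},\dots,c_{j,r-1}$ of $\mathcal V_j$. The $c_{j,k}$ are orthogonal to $a$, so $H$ fixes them. The node returns a hyperplane of the $H$-invariant space $\mathcal V_j+\operatorname{span}(a)$, with normal chosen uniformly from the $r+1$ vectors
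$$z_j,\quad Hz_j,\quad c_{j,1},\ \dots,\ c_{j,r-1}.$$
The first two choices give $\mathcal V_j$ and $H\mathcal V_j$.

Relative to $\mathcal V_j$, the damage of these choices is respectively $0$, $z_jz_j^{\mathsf T}+a_ja_j^{\mathsf T}$, and $z_jz_j^{\mathsf T}+c_{j,k}c_{j,k}^{\mathsf T}$. The mean over the choices is $(P_j+rz_jz_j^{\mathsf T})/(r+1)$. Therefore
$$\|\mathbb E\,\Pi_j\|\le\frac\pi{r+1}+\|\mathbb E\,z_jz_j^{\mathsf T}\|, \tag{13}$$
where the last expectation is over $\mathbf X\sim F$. The reflection $H$ permutes the $r+1$ possible responses. So the damage in the second model has the law of $H\Pi_jH$ and obeys the same bound.

**The gained direction is spread out.** The variable $\|P^\perp A_jv\|^2$ has the law of $(1+\theta)\chi_n^2\chi_{d-r}^2/n^2$, with independent chi-squared factors. It is at least $d/(4n)$ except with probability $e^{-\Omega(d)}$. On this event and $\mathcal G_j$, Lemma 3 gives
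$$\|P_j^\perp v\|\ge\|P^\perp A_jv\|/\theta-2C_1^2\varepsilon_0^2\ge\varepsilon_0/8.$$
On the same events, $z_j^0:=P_j^\perp v/\|P_j^\perp v\|$ satisfies
$$\|z_j-z_j^0\|\le16\psi/\varepsilon_0,\qquad\|Pz_j^0\|\le\|PP_j^\perp\|\lesssim\varepsilon_0.$$
The law of $P^\perp z_j^0$ is rotationally invariant in $\mathcal V^\perp$, so its second moment matrix has norm at most $1/(d-r)$. Combining these facts,
$$\|\mathbb E\,z_jz_j^{\mathsf T}\|\lesssim\frac1d+\varepsilon_0^2+\frac{\psi^2}{\varepsilon_0^2}.$$
Hence there is a small $c=c(\eta_0)\le\eta_0/4$ such that, for large $C$, we have $\|\mathbb E\,z_jz_j^{\mathsf T}\|\le\eta_0\alpha/4$ whenever $\psi\le c\,\varepsilon_0\sqrt\alpha$.

**Lower bounds in (a) and (b).** We choose the angle as follows.

- In (a), take $\psi=c\kappa\sqrt{\alpha r/n}$. Then $\pi\le2c\le\eta_0/2$, so $\pi/(r+1)\le\alpha/2$.
- In (b), take $\psi=c\,\varepsilon_0\sqrt\alpha$. Then $\pi/(r+1)\le\alpha/(1+\eta_0)\le(1-\eta_0/2)\alpha$.

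In both cases, (13) gives $\|\mathbb E\,\Pi_j\|\le(1-\eta_0/4)\alpha$.

The matrix Chernoff bound [19] states that independent $d\times d$ projectors with $\|\mathbb E\,\Pi_j\|\le\mu$ satisfy
$$\Pr\{\|\operatorname{avg}\Pi_j\|\ge(1+x)\mu\}\le d\,e^{-x^2\mu m/3}\qquad(0\le x\le1).$$
Take $\mu=(1-\eta_0/4)\alpha$ and $x=\eta_0/4$. For large $C$, the responses obey (1) in both models simultaneously with probability at least $0.9$.

In each model, the adversary samples the responses from their conditional law given that model's data. It uses them if they obey (1) in that model, and otherwise leaves every node intact. Under the coupling, the server's inputs in the two models agree with probability at least $0.9$. Every estimator therefore has error at least $\frac12\sin2\psi$ with probability at least $0.45$ in one of the models. So $\mathfrak R(\alpha)\gtrsim\psi$, which completes (a) and (b).

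**Lower bound in (c).** Take $\mathcal V'\perp\mathcal V$. Let half of the nodes return eigenspaces of data drawn under $\mathcal V$, and the other half eigenspaces of data drawn under $\mathcal V'$. This obeys (1) in both models, and $\operatorname{dist}(\mathcal V,\mathcal V')=1$. ∎
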